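# Sharp Long-Maturity Bias Bounds for Finite Likelihood Ratio Formulas for Meixner and Other Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the bias of a likelihood ratio estimator of delta can be at a long maturity $t$ when the score is replaced by a finite sum of rational, logarithmic and arctangent terms. The size of such a weight is the degree $N$ of its derivative, and its bias is maximized over digital options. We treat Lévy processes with finite moments of all orders and a bounded marginal density at some time. For the Meixner process with skew $\beta$ and fixed even $N$, the least bias has exact order $t^{-2N-1}$, or $t^{-2N-3/2}$ when $\sin((N+1)\beta)=0$. For every process in our class other than the Brownian, gamma and inverse Gaussian ones, it has exact order $t^{-e_N}$ with $e_N$ finite. If the variance function is algebraic, then $e_N/N\to1+2/\Lambda$, where $\Lambda$ is read off from the zeros and poles of that function and is infinite unless the function is rational. This limit equals 3 for the Kendall–Ressel process and is at most 2 otherwise, so the Meixner process is extremal among those with jumps of both signs.

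*Keywords:* Greeks; Hankel matrix; Lévy process; likelihood ratio method; Meixner process; minimax bias; Padé approximation; variance function.

*2020 Mathematics Subject Classification:* 65C05, 60G51, 41A21, 62E20.

## 1 Introduction

The likelihood ratio method writes the sensitivity of an expected payoff as the expectation of the payoff times a score. In Lévy models the score rarely has a finite formula, and approximating it creates a bias. Glasserman and Liu [9] use saddlepoint approximations for this purpose, among other devices. For the Meixner process, Kawai [10] writes the score as an infinite series, keeps $n$ partial fractions, replaces the remainder by an arctangent and bounds the resulting bias from above. The series is a digamma function, for which geometrically convergent approximations are also available [16]. These results do not say how well a formula of a given size can do.

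On the side of obstructions, the closest results known to us concern exact identities. The renormalized saddlepoint approximation is exact only for the normal, gamma and inverse Gaussian families [2, 6]. Etingof, Kazhdan and Polishchuk [7] use formal stationary phase to restrict the elementary functions whose Fourier transform is elementary. Neither result measures the error of the best formula when no exact one exists.

In this paper, we find that error, up to constant factors, for delta at long maturities. We allow every weight whose derivative is a rational function of degree at most $N$, with coefficients depending on the maturity $t$ in any manner. The weight of [10] is of this type with $N=4n+2$. For a skewed Meixner process its bias has order $t^{-1}$ for every $n$. We show that a weight of the same size attains $t^{-8n-5}$ and that none does better, except at finitely many values of the skew, where the exact order is $t^{-8n-11/2}$.

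The Meixner process thus gains two powers of $t$ per degree. We also compute this gain for every Lévy process that has finite moments, a bounded density at some time and an algebraic variance function. Apart from the three families with exact formulas, the possible values are

$$3,\quad 2,\quad \tfrac53,\quad \tfrac32,\quad \tfrac75,\ \dots\quad\text{and}\quad 1.$$

The normal inverse Gaussian and variance gamma processes have gain 1. This quantifies the remark in [10] that the Meixner density is simpler than the normal inverse Gaussian one. Throughout, $t$ tends to infinity with $N$ fixed, and constants may depend on $N$.

Three ideas in the proofs are borrowed. The link between rational approximation and Hankel singular values goes back to Kronecker and to [1]. Bounding products of singular values rather than individual ones follows Parfenov [14]. The Wronskian argument in Lemma 3.4 is that of Osgood [13] and of D. V. and G. V. Chudnovsky [4].

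Section 2 sets up the minimax problem and the expansions we need. Section 3.1 identifies the bias exponent and computes it for the Meixner process. Section 3.2 treats general processes, and Section 4 gives examples.

## 2 Preliminaries

We write $\varepsilon:=1/t$ and $\eta:=t^{-1/2}$, and also use these letters as formal variables with $\varepsilon=\eta^2$. The notation $a\asymp b$ means that $a/b$ stays between two positive constants for all large $t$. The digamma function is denoted by $\psi$. A formal series is *D-finite* if it satisfies a nontrivial linear differential equation with polynomial coefficients. This class contains the algebraic series and is closed under sums, products, derivatives and Hadamard products.

Let $\{X_t:t\ge0\}$ be a real Lévy process satisfying the following condition.

**(A)** All moments of $X_1$ are finite, and $X_{t_0}$ has a bounded density for some $t_0>0$.

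For large $t$, the variable $X_t$ then has a continuous density $f_t$. The derivative of $\mathbb P(X_t+\mu>K)$ at $\mu=0$ is $f_t(K)$, so the worst bias of a weight $w$ over digital options is

$$\operatorname{Bias}_t(w):=\sup_{K\in\mathbb R}\big|f_t(K)-\mathbb E[w(X_t)\mathbb 1(X_t>K)]\big|.$$

We say that a real function $w$ with $\mathbb E|w(X_t)|<\infty$ has *size at most $N$* if there is an interval $J\supset\{x:|x-\mathbb EX_t|\le\sqrt t\}$, possibly $\mathbb R$, such that $w$ vanishes outside $J$ and is continuously differentiable on $J$ with

$$w'=P/Q,\qquad \deg P,\ \deg Q\le N .$$

By partial fractions, $w$ is a sum of rational, logarithmic and arctangent terms on $J$. Let $B_t(N)$ be the infimum of $\operatorname{Bias}_t(w)$ over these weights. It is unaffected by a drift, so in the general arguments we assume $\mathbb EX_1=0$.

Let $\kappa$ be the formal cumulant series of $X_1$. The *variance function* is the formal series $V$ defined by $\kappa''=V(\kappa')$. When $\kappa$ converges, Laplace's method [5] gives, uniformly for $v$ near zero,

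$$f_t(tv)=\frac1{2\pi i}\int e^{t(\kappa(\theta)-v\theta)}d\theta\sim\frac{e^{-tI(v)}}{\sqrt{2\pi tV(v)}}\,F(v,\varepsilon),\qquad I''=\frac1V. \tag{2.1}$$

If $\theta(\omega)=\sum_j\theta_j\omega^j$ solves $\kappa(\theta)-v\theta=-I(v)+\omega^2/2$ near the saddle point, then

$$F(v,\varepsilon)=\sum_{k\ge0}(2k+1)!!\,\frac{\theta_{2k+1}}{\theta_1}(-\varepsilon)^k. \tag{2.2}$$

In the variable $m=\kappa'(\theta)$ we have $d\theta=dm/V(m)$ and $d\kappa=m\,d\theta$. Hence $F$ is defined for any nonvanishing holomorphic or formal $V$. The expansion of $t\,\partial_x^2\ln f_t(x)$ at $x=tv$ is

$$G(v,\varepsilon):=-\frac1V+\varepsilon\,\partial_v^2\Big(\ln F-\frac12\ln V\Big)=\sum_{k\ge0}G_k(v)\varepsilon^k=\sum_{j\ge0}g_j(\varepsilon)v^j. \tag{2.3}$$

The coefficient of $\varepsilon^k$ in $F$ is a linear combination of products $\prod_i\kappa^{(j_i)}/V^{j_i/2}$ with $\sum_i(j_i-2)=2k$. Since $\kappa^{(j+1)}=V\,d\kappa^{(j)}/dm$, we obtain the following homogeneity.

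**(H)** $G_k$ is a universal linear combination of monomials in $V^{\pm1},V',V'',\dots$, each having total degree $k-1$ and containing $2k$ differentiations.

Let $q_t(y):=\sqrt t f_t(\sqrt t\,y)$. Under (A), the Edgeworth expansion of $q_t$ holds to every order, uniformly on $\mathbb R$. (See [8, XVI.2]; the Fourier proof applies to real $t$.) Let $\ell(y,\eta)\in\mathbb R[y][[\eta]]$ be its formal logarithm, and let $\ell_M$ be the sum of the terms of order less than $M$ in $\eta$. Then

$$q_t=e^{\ell_M}+O(\eta^M)\ \text{ for }|y|\le\ln t,\qquad q_t=O(\eta^M)\ \text{ for }|y|\ge\ln t. \tag{2.4}$$

Moreover,

$$\partial_y^2\ell(y,\eta)=G(\eta y,\eta^2)=\sum_{j\ge0}c_jy^j,\qquad c_j:=\eta^jg_j(\eta^2). \tag{2.5}$$

For convergent $\kappa$, this follows by putting $v=\eta y$ in (2.1). Each coefficient of (2.5) is a rational identity in finitely many cumulants. The cumulants of processes with a Gaussian part and bounded jumps fill an open set, so (2.5) holds in general.

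Our main object is the Hankel matrix $H:=(c_{i+j+1})_{i,j\ge0}$. Let $D_n$ be the least order in $\eta$ of an $n\times n$ minor of $H$, with $D_0=0$, and set

$$k_n:=D_{n+1}-D_n,\qquad e_n:=\frac{1+k_n}2,$$

where $k_n:=\infty$ if $D_{n+1}=\infty$. Modulo any power $\eta^r$, the matrix $H$ has finitely many nonzero entries, and its Smith normal form is $\operatorname{diag}(\eta^{k_0},\eta^{k_1},\dots)$. In particular $k_0\le k_1\le\cdots$, and the column span of $H$ modulo $\eta^r$ needs exactly $\#\{j:k_j<r\}$ generators.

Define a linear functional on polynomials in $\zeta$ by $L(\zeta^j):=g_{j+1}$. Then $H$ is the matrix of the form $\eta L(\phi\tilde\phi)$ in the basis $(\eta\zeta)^i$. If $\phi_i\in\mathbb C[\zeta]$ is monic of degree $i$, the passage to the basis $\eta^i\phi_i$ is unitriangular over $\mathbb C[\eta]$. The numbers $D_n$ can therefore also be computed from

$$\big(\eta^{i+j+1}L(\phi_i\phi_j)\big)_{i,j\ge0}. \tag{2.6}$$

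An integer $n\ge1$ is *normal* for a series $a(x)=\sum_{j\ge0}a_jx^j$ if $\det(a_{i+j+1})_{i,j<n}\ne0$. A series that is not rational has infinitely many normal indices. If $n<n'$ are consecutive ones, there are polynomials $P$ and $Q\ne0$ of degree at most $n$ with

$$Qa-P=O(x^{n+n'}). \tag{2.7}$$

Both facts can be found in [12, Chapter 2].

Finally, let $Y$ have the logistic density $(\pi/2)\cosh^{-2}(\pi y)$, whose characteristic function is $(s/2)/\sinh(s/2)$. The formula $\psi'(z)=\int_0^\infty se^{-zs}(1-e^{-s})^{-1}ds$ gives the classical identity

$$\psi'(z)=\mathbb E\big[(z-\tfrac12+iY)^{-1}\big],\qquad \operatorname{Re}z>\tfrac12. \tag{2.8}$$

## 3 Main Results

### 3.1 The Bias Exponent and the Meixner Process

**Theorem 3.1.** *Assume (A) and fix $N\ge0$. If $e_N<\infty$, then $B_t(N)\asymp t^{-e_N}$.*

*Proof.* Fix $M>D_{N+1}+1$. The positive constants $c$ and $C$ below depend only on the process, $N$ and $M$. For a weight $w$, put $u(y):=\sqrt t\,w(\sqrt t\,y)$, so that

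$$\sqrt t\operatorname{Bias}_t(w)=\sup_K\Big|q_t(K)-\int_K^\infty uq_t\Big|.$$

By (2.4), for $K_1,K_2\in[-\ln t,\ln t]$,

$$\int_{K_1}^{K_2}\ell_M'q_t=q_t(K_2)-q_t(K_1)+O(\eta^{M-1}). \tag{3.1}$$

*Lower bound.* Let $w$ have size at most $N$. Put $h:=u+\ell_M'$ and $b:=\sqrt t\operatorname{Bias}_t(w)+\eta^{M-1}$. By (3.1), the integral of $hq_t$ over any subinterval of $[-1,1]$ has modulus at most $Cb$.

Write $u'=-P/Q$ in lowest terms, with the largest coefficient of $Q$ of modulus one. Then $h'=S/Q$, where $S:=Q\ell_M''-P$ has bounded degree. Let $\rho$ be the largest modulus of a coefficient of $S$. By equivalence of norms and Markov's inequality, $|S|\ge c\rho$ on some subinterval of $[-1,1]$ of length $c$, and so $|h'|\ge c\rho$ there. On one of the two end quarters of that subinterval, $h$ has constant sign and $|h|\ge c\rho$. Since $q_t\ge c$ on $[-1,1]$, we get $\rho\le Cb$.

Let $\bar c_j$ be $c_j$ with the terms of order at least $M$ deleted, so that $\ell_M''=\sum_j\bar c_jy^j$. Put $\bar H:=(\bar c_{i+j+1})_{i,j<M}$. The coefficient of $y^{N+1+i}$ in $S$ shows that

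$$\Big|\sum_{j=0}^NQ_{N-j}\,\bar c_{i+j+1}\Big|\le\rho,\qquad i\ge0 .$$

Identify $\mathbb R^M$ with the polynomials in $z$ of degree less than $M$, and set $Q^*(z):=z^NQ(1/z)$. For $\deg\phi<M-N$,

$$\|\bar H(\phi Q^*)\|\le C\rho\|\phi\|\le C\rho\|\phi Q^*\|,$$

where the last step follows from compactness of the set of normalized $Q$. The products $\phi Q^*$ form a subspace of codimension $N$. Hence the singular values $s_0\ge s_1\ge\cdots$ of $\bar H$ satisfy $s_N\le C\rho$.

For $n\le N+1$, the product $s_0\cdots s_{n-1}$ is comparable to the largest $n\times n$ minor of $\bar H$, and thus to $\eta^{D_n}$. Therefore $\eta^{k_N}\le Cb$. As $M-1>k_N$, this gives $\operatorname{Bias}_t(w)\ge c\,\eta^{1+k_N}$ for large $t$.

*Upper bound.* Put $r:=k_N$ and $A:=\mathbb R[\eta]/(\eta^r)$. Let $\mathcal I\subset A[z]$ be the kernel of the bilinear form $(z^i,z^j)\mapsto c_{i+j+1}$. It is an ideal containing $z^r$. The $A$-module $A[z]/\mathcal I$ is isomorphic to the column span of $H$ modulo $\eta^r$, so it is generated by at most $N$ elements. Its reduction modulo $\eta$ is therefore $\mathbb R[z]/(z^n)$ for some $n\le N$.

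By Nakayama's lemma, $1,\dots,z^{n-1}$ generate $A[z]/\mathcal I$. So $\mathcal I$ contains a monic polynomial $Q^*$ of degree $n$, and $Q^*\equiv z^n$ modulo $\eta$. With $Q(y):=y^nQ^*(1/y)$, all coefficients of $Q\ell_M''$ beyond $y^n$ vanish modulo $\eta^r$. We thus have $P,Q,S\in\mathbb R[y,\eta]$ such that

$$Q\ell_M''-P=\eta^rS,\qquad Q\equiv1\ (\mathrm{mod}\ \eta),\qquad \deg_yP,\ \deg_yQ\le N .$$

For large $t$ we have $Q\ge1/2$ on $|y|\le\ln t$. Define $u(y):=-\ell_M'(0)-\int_0^yP/Q$ there, and $u:=0$ elsewhere. Then $|u+\ell_M'|\le C\eta^r(1+|y|)^C$ on this interval. The moments of $q_t$ are bounded in $t$, so (2.4) and (3.1) give $\sqrt t\operatorname{Bias}_t(w)\le C\eta^r$. $\square$

The lower bound uses the form of $w$ only within distance $\sqrt t$ of the mean. No treatment of the tails can improve it.

We now turn to the Meixner process, for which $X_t$ has the law $\mathrm{Meixner}(\alpha,\beta,\delta t,\mu t)$ with $\alpha,\delta>0$ and $|\beta|<\pi$. An affine change of variable leaves the $D_n$ unchanged, so we take $\alpha=1$ and $\mu=0$. Then

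$$f_t(x)\propto e^{\beta x}\,|\Gamma(\delta t+ix)|^2,\qquad \mathbb EX_1=\delta\tan(\beta/2).$$

**Theorem 3.2.** *For the Meixner process and each fixed $n\ge0$, the following holds as $t\uparrow\infty$.*

*(i) If $\sin((2n+1)\beta)\ne0$, then $B_t(2n)\asymp t^{-4n-1}$ and $B_t(2n+1)\asymp t^{-4n-2}$.*

*(ii) If $\sin((2n+1)\beta)=0$, then $B_t(2n)\asymp B_t(2n+1)\asymp t^{-4n-3/2}$.*

*Proof.* Put $v_0:=-\delta\tan(\beta/2)+i\delta$, whose argument is $(\pi+\beta)/2$, and put $Z:=Y+i/2$. At $x=t(\mathbb EX_1+v)$, the identity (2.8) gives

$$t\,\partial_x^2\ln f_t(x)=-2t\operatorname{Re}\psi'(\delta t+ix)=2\operatorname{Re}\,\mathbb E\Big[\frac{i}{v-v_0+\varepsilon Z}\Big].$$

Expanding in $v$ and $\varepsilon$, we find for real polynomials $\phi$ that

$$L(\phi)=2\operatorname{Im}\mathbb E\big[\zeta_*^2\,\phi(\zeta_*)\big],\qquad \zeta_*:=\frac1{v_0-\varepsilon Z}=\zeta_0+\varepsilon\zeta_0^2Z+\cdots,\qquad\zeta_0:=\frac1{v_0}.$$

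Let $\varpi(\zeta):=(\zeta-\zeta_0)(\zeta-\bar\zeta_0)$. Then $\varpi(\zeta_*)=\varepsilon\chi Z+O(\varepsilon^2)$, where $\chi:=\zeta_0^2(\zeta_0-\bar\zeta_0)\ne0$.

In (2.6), choose $\phi_{2j+r}:=\zeta^r\varpi^j$ for $r\in\{0,1\}$. The entry in position $(a,b)$ becomes $\eta^{1+d_a+d_b}T_{ab}(\varepsilon)$, where $d_{2j+r}:=4j+r$, the $T_{ab}$ are power series, and

$$T_{ab}(0)=2\operatorname{Im}\mathbb E\big[\zeta_0^2\,\hat\phi_a\hat\phi_b\big],\qquad \hat\phi_{2j+r}:=\zeta_0^r(\chi Z)^j .$$

The $d_a$ increase strictly. Hence

$$D_l\ge\sum_{a<l}(2d_a+1), \tag{3.2}$$

with equality if and only if the leading $l\times l$ minor of $T(0)$ is nonzero.

The elements $\hat\phi_0,\dots,\hat\phi_{2n-1}$ form a real basis of the complex polynomials in $Y$ of degree less than $n$. On this space the complex bilinear form $\zeta_0^2\,\mathbb E[\phi\tilde\phi]$ is nondegenerate, because the moment matrix of $Y$ is positive definite. Its imaginary part is then a nondegenerate real form. So (3.2) is an equality for every even $l$, and

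$$k_{2n}+k_{2n+1}=16n+4 .$$

Let $p_n$ be the monic orthogonal polynomial of degree $n$ for $Y$. Orthogonalizing $\hat\phi_{2n}$ against its predecessors gives $\chi^np_n(Y)$. The ratio of the leading minors of orders $2n+1$ and $2n$ is therefore

$$2\operatorname{Im}(\zeta_0^2\chi^{2n})\,\mathbb E[p_n(Y)^2].$$

This is a nonzero real multiple of $\operatorname{Im}\zeta_0^{4n+2}$, and hence of $\sin((2n+1)\beta)$. In case (i) we obtain $k_{2n}=8n+1$ and $k_{2n+1}=8n+3$. In case (ii) we obtain $k_{2n}\ge8n+2$, and monotonicity forces $k_{2n}=k_{2n+1}=8n+2$. Theorem 3.1 completes the proof. $\square$

### 3.2 The Gain per Degree

The extra gain in Theorem 3.2 comes from the two complex zeros of the Meixner variance function. To treat a general zero or pole, we first consider $V(v)=v^p$. By (H), in this case

$$G=v^{-p}\,b_p(\tau),\qquad \tau:=\varepsilon v^{p-2},$$

for a power series $b_p(\tau)=\sum_kb_{p,k}\tau^k$.

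**Lemma 3.3.** *(i) For every $n\ge1$, $\det(b_{1,i+j})_{i,j<n}\ne0$.*

*(ii) If $p$ is an integer outside $\{0,1,2,3\}$, then $b_p$ is divergent and is a quotient of D-finite series.*

*(iii) If $V$ is rational and $V(v)\sim cv^3$ at infinity with $c\neq0$, then every $G_k$ is holomorphic at infinity.*

*Proof.* (i) For $V=v$ we may take $\kappa=e^\theta$. The integral in (2.1) is then Hankel's integral for $t^x/\Gamma(x+1)$ at $x=tv$. So $G$ is the asymptotic series of $-t\psi'(tv+1)$, and (2.8) gives $b_{1,k}=-\mathbb E[(-\frac12-iY)^k]$. Up to sign, the determinants are those of the moment matrices of $Y$.

(ii) Here $F$ is a series in $\tau$ alone. At $v=1$, the function $\theta(\omega)$ is determined by

$$\theta=\frac{m^{1-p}}{1-p},\qquad R(m):=\frac{m^{2-p}}{2-p}-\frac{m^{1-p}}{1-p}=R(1)+\frac{\omega^2}2. \tag{3.3}$$

It is algebraic, so $F$ is D-finite by (2.2). With $\vartheta:=(p-2)\tau\partial_\tau$, formula (2.3) reads

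$$b_p=-1+\tfrac p2\tau+\tau\,\vartheta(\vartheta-1)\ln F .$$

Thus $F^2b_p$ is D-finite.

Suppose that $b_p$ converges. Then so do $\ln F$ and $F$. By (2.2), the odd part of $\theta(\omega)$ is entire. Being algebraic, it is a polynomial, and so $F$ is a polynomial.

Differentiating the local saddle point integral in $v$ replaces $d\theta$ by $-t\,d(\theta^2/2)$. The differentiated expansion also terminates, so the odd part of $\theta^2$ is a polynomial. That odd part equals $2\theta_{\rm odd}\theta_{\rm even}$, and $\theta_{\rm odd}\neq0$. Hence $\theta$ is rational in $\omega$.

By (3.3), both $m^{1-p}$ and $m^{2-p}$ are then rational in $\omega$, and so is $m$. The composition $R(m(\omega))$ has degree two. But $R$ has degree $2-p\ge3$ if $p\le-1$, and degree $p-1\ge3$ if $p\ge4$. This is a contradiction.

(iii) Integrate in the variable $u=1/m$. The function $a(u):=1/(u^3V(1/u))$ is holomorphic and nonzero at zero, and

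$$d\theta=-u\,a(u)\,du,\qquad d(\kappa-v\theta)=v\,(u-1/v)\,a(u)\,du .$$

With $tv$ as the large parameter, the saddle point $u=1/v$ stays nondegenerate as $v\to\infty$. The coefficient of $(tv)^{-k}$ in Laplace's expansion is holomorphic in $1/v$, and for $k=0$ it has a simple zero at $1/v=0$. So for $k\ge1$ the coefficient of $\varepsilon^k$ in $F$ is $O(v^{1-k})$. The claim follows from (2.3). $\square$

The next lemma is a form of the functional Roth theorem of [4, 13]. We include its proof because we apply it to divergent series.

**Lemma 3.4.** *Let $a\in\mathbb C[[x]]$ be a quotient of D-finite series that is not rational. Then the ratio of consecutive normal indices of $a$ tends to one.*

*Proof.* Write $a=a_1/a_2$ with $a_1,a_2$ D-finite. For polynomials $P$ and $Q\ne0$ of degree at most $n$, put $\Delta:=Qa_1-Pa_2\ne0$. By (2.7), it suffices to show that $\operatorname{ord}\Delta\le(2+o(1))n$.

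Take a linear differential equation over $\mathbb C(x)$ satisfied by $a_1$ and $a_2$. Let $\mathcal S$ be its full solution space in the universal ring of formal solutions at zero. This ring is an integral domain whose fraction field has constants $\mathbb C$ [15, Chapter 3]. For an element of the ring, let $\operatorname{ord}$ be the least real part of an exponent of $x$ occurring in it.

The span $\mathcal S^j$ of the $j$-fold products is the full solution space of the $j$-th symmetric power of the equation. Its dimension $h_j$ grows at most polynomially in $j$. Fix $j$, and let $C$ denote constants independent of $P$, $Q$ and $n$. Consider the $2h_{j+1}$ elements $Qs$ and $Ps$, where $s$ runs through a basis of $\mathcal S^{j+1}$.

If they are linearly dependent, then $Qs=P\tilde s$ for some $s,\tilde s\in\mathcal S^{j+1}$ with $\tilde s\ne0$. Thus $\Delta\tilde s=Q(a_1\tilde s-a_2s)$. Since $\operatorname{ord}$ takes finitely many values on a finite-dimensional space, we get $\operatorname{ord}\Delta\le n+C$.

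Otherwise their Wronskian $W$ is nonzero. Reduce the high derivatives of $s$ by the equation of $\mathcal S^{j+1}$. This shows that $W$ is the squared Wronskian of $\mathcal S^{j+1}$, times a fixed rational function, times a polynomial of degree at most $2h_{j+1}n+C$. So $\operatorname{ord}W\le2h_{j+1}n+C$. On the other hand, the span of our elements contains $\Delta\mathcal S^j$. Computing $W$ in a basis that extends a basis of this subspace gives $\operatorname{ord}W\ge h_j\operatorname{ord}\Delta-C$.

In both cases $\operatorname{ord}\Delta\le2(h_{j+1}/h_j)n+C$. Polynomial growth gives $\liminf_jh_{j+1}/h_j=1$, which proves the claim. $\square$

We now define the invariant $\Lambda$. If $V$ is not rational, set $\Lambda:=\infty$. If $V$ is rational and $V(v)\sim cv^d$ at infinity, set

$$\Lambda:=\#\{\text{simple zeros of }V\text{ in }\mathbb C\}+\sum_{\text{poles of }V\text{ in }\mathbb C}(\text{order}+2)+(d-2)\,\mathbb 1(d\ge4).$$

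For $\Lambda>0$, put $\gamma:=1+2/\Lambda$.

**Theorem 3.5.** *Assume (A) and $\Lambda>0$. For every $N$, the exponent $e_N$ is finite and $B_t(N)\asymp t^{-e_N}$. Moreover:*

*(i) If $V$ is algebraic, or more generally a quotient of D-finite series, then $e_N/N\to\gamma$.*

*(ii) If $V$ is not rational, then $e_N\le N+1$ for infinitely many $N$, and $e_N\ge N+1$ for infinitely many $N$.*

*Proof.* For (i), we establish

$$D_n\ge\gamma n^2-O(n),\qquad k_N\le2\gamma N+o(N). \tag{3.4}$$

These two bounds suffice. Indeed, fix $\xi\in(0,1)$ and let $l=\lfloor\xi N\rfloor$. The second bound gives $D_l\le\gamma l^2+o(N^2)$. By monotonicity and the first bound,

$$k_N\ge\frac{D_N-D_l}{N-l}\ge\gamma(1+\xi)N-o(N).$$

Letting $\xi\uparrow1$ yields $k_N/N\to2\gamma$.

*Step 1: $V$ is not rational.* Since $c_j=\eta^jg_j$, we have $D_n\ge n^2$, with equality when $n$ is normal for $G_0=-1/V$. For each of these infinitely many $n$,

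$$k_{n-1}\le2n-1,\qquad k_n\ge2n+1 .$$

This proves (ii) and, by monotonicity, the finiteness of every $k_N$. Under the hypothesis of (i), Lemma 3.4 and monotonicity give (3.4) with $\gamma=1$.

*Step 2: localization for rational $V$.* Each $G_k$ is now rational. In the variable $\zeta=1/v$, its poles lie in the finite set $\Sigma$ consisting of zero and the reciprocals of the zeros and poles of $V$. By the residue theorem, coefficientwise in $\varepsilon$,

$$L=\sum_{\sigma\in\Sigma}L_\sigma,\qquad L_\sigma(\phi):=\operatorname*{Res}_{\zeta=\sigma}\phi(\zeta)\,G(1/\zeta,\varepsilon).$$

If $\sigma\ne0$ and $V\sim c(v-1/\sigma)^p$, put $(\nu_\sigma,\lambda_\sigma):=(p,2-p)$. If $\sigma=0$ and $V\sim cv^p$ at infinity, put $(\nu_\sigma,\lambda_\sigma):=(-p,p-2)$. By (H), there are nonzero constants $C_1,C_2$ depending on $\sigma$ such that

$$G_k(1/\zeta)=\big(C_1C_2^k\,b_{p,k}+O(\zeta-\sigma)\big)(\zeta-\sigma)^{-\nu_\sigma-k\lambda_\sigma}. \tag{3.5}$$

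Call $\sigma$ *active* if it contributes to $\Lambda$. Then $\Lambda$ is the sum of $\lambda_\sigma$ over the active points. At any other point of $\Sigma$, either $\lambda_\sigma\le0$ or Lemma 3.3 (iii) applies, so the pole order of $G_k$ is bounded in $k$. Hence there is a fixed monic polynomial $\Pi_0$, vanishing only at inactive points, whose multiples are annihilated by every inactive $L_\sigma$.

At an active point, (3.5) gives

$$L_\sigma\big((\zeta-\sigma)^j\big)=\varepsilon^{(j+1-\nu_\sigma)/\lambda_\sigma}\big(a_{\sigma,j+1}+O(\varepsilon^{1/\lambda_\sigma})\big), \tag{3.6}$$

where $a_\sigma(x)=\sum_{j\ge1}a_{\sigma,j}x^j$ consists of the terms of positive degree in $C_1x^{\nu_\sigma}b_p(C_2x^{\lambda_\sigma})$. If $p=1$, every index is normal for $a_\sigma$ by Lemma 3.3 (i). Otherwise Lemmas 3.3 (ii) and 3.4 apply. In both cases, $a_\sigma$ has infinitely many normal indices, and the ratio of consecutive ones tends to one.

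Put $\rho_\sigma(i):=(i+(1-\nu_\sigma)/2)/\lambda_\sigma$. If $\phi$ and $\tilde\phi$ vanish at $\sigma$ to orders at least $i$ and $j$, then (3.6) yields

$$L_\sigma(\phi\tilde\phi)=O\big(\varepsilon^{\rho_\sigma(i)+\rho_\sigma(j)}\big). \tag{3.7}$$

*Step 3: the first bound in (3.4).* Let $i_0:=\deg\Pi_0$. For $i<i_0$, put $\phi_i:=\zeta^i$. For $i\ge i_0$, let $\phi_i$ be a monic polynomial of degree $i$ divisible by

$$\Pi_0\prod_{\sigma\text{ active}}(\zeta-\sigma)^{\lfloor(i-i_0)\lambda_\sigma/\Lambda\rfloor}.$$

By (3.7), $L(\phi_i\phi_j)$ has order at least $(i+j)/\Lambda-O(1)$ in $\varepsilon$. The entry $(i,j)$ of (2.6) then has order at least $\gamma(i+j)-O(1)$ in $\eta$. So every $n\times n$ minor has order at least $\gamma n^2-O(n)$.

*Step 4: the second bound in (3.4).* Let $s$ be a large integer. For active $\sigma$, let $l_\sigma$ be the least integer with $\rho_\sigma(l_\sigma)\ge s$, and let $n_\sigma$ be the largest normal index of $a_\sigma$ not exceeding $l_\sigma$. Set

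$$\Pi:=\Pi_0\prod_{\sigma\text{ active}}(\zeta-\sigma)^{l_\sigma},\qquad \phi_{\sigma,i}:=\Pi\,(\zeta-\sigma)^{i-l_\sigma},\quad0\le i<n_\sigma .$$

We have $\deg\Pi=\Lambda s+O(1)$, and the number of polynomials $\phi_{\sigma,i}$ is $n=\Lambda s-o(s)$.

Consider the $n\times n$ matrix with entries

$$\varepsilon^{-\rho_\sigma(i)-\rho_{\sigma'}(j)}\,L(\phi_{\sigma,i}\,\phi_{\sigma',j}).$$

Inactive points contribute nothing. At every active $\sigma''\ne\sigma$, the polynomial $\phi_{\sigma,i}$ vanishes to order $l_{\sigma''}$, and $\rho_{\sigma''}(l_{\sigma''})\ge s>\rho_\sigma(i)$. By (3.6) and (3.7), the matrix has no negative powers of $\varepsilon$, and its constant term is block diagonal. The block of $\sigma$ is a nonzero multiple of $(a_{\sigma,i+j+1})_{i,j<n_\sigma}$, which is invertible.

The polynomials $\eta^{\deg\Pi}\phi_{\sigma,i}$ are $\mathbb C[\eta]$-combinations of powers of $\eta\zeta$. Their Gram matrix for the form $\eta L$ is therefore $U^\top HU$ for a matrix $U$ over $\mathbb C[\eta]$. By the preceding paragraph, its inverse has entries of order at least $-(1+2\deg\Pi+4s)$ in $\eta$. So its $n$ Smith exponents are at most $1+2\deg\Pi+4s$. Multiplication by matrices over $\mathbb C[[\eta]]$ cannot decrease Smith exponents, and hence

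$$k_{n-1}\le1+2\deg\Pi+4s=2\gamma\Lambda s+O(1).$$

Since $n=\Lambda s-o(s)$ and $k_N$ is nondecreasing, every $k_N$ is finite and (3.4) follows. Theorem 3.1 gives the assertion on $B_t(N)$. $\square$

To identify the best cases, we use the theorem of Letac and Mora [11]. Up to affine maps and convolution powers, there are twelve natural exponential families whose variance function is a polynomial of degree at most three. Seven are supported on a lattice. The other five are the normal, gamma, inverse Gaussian, Kendall–Ressel and Meixner families, with variance functions $1$, $v^2$, $v^3$, $v^2(1+v)$ and $1+v^2$. (The Kendall–Ressel subordinator is described in [3].) Below, the name of a process includes its multiples and its versions with drift.

**Corollary 3.6.** *Assume (A).*

*(i) $\Lambda=0$ exactly for the Brownian, gamma and inverse Gaussian processes. For these, $B_t(3)=0$ for all large $t$.*

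*(ii) For the Kendall–Ressel process, $e_N/N\to3$.*

*(iii) For every other process, $\liminf_Ne_N/N\le2$, and the limit exists if $V$ is algebraic. This covers all processes with jumps of both signs. The Meixner process attains the value 2.*

*Proof.* If $\Lambda\le1$, then $V$ is a polynomial of degree at most three with exactly $\Lambda$ simple zeros. The equation $\kappa''=V(\kappa')$ shows that $\kappa$ converges, so $X_1$ generates a natural exponential family with variance function $V$. Condition (A) excludes the lattice families. The list above then identifies $\Lambda=0$ with the first three families and $\Lambda=1$ with the Kendall–Ressel family.

After a translation, the scores in (i) are linear combinations of $1$ and $x$, or of $1$, $1/x$ and $1/x^2$. For large $t$, integration by parts shows that they give zero bias. The remaining claims follow from Theorem 3.5. $\square$

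We do not know whether $e_N/N$ converges for every process satisfying (A). For a general non-rational $V$, the growth of $e_N$ is described here only through Theorem 3.5 (ii).

## 4 Illustrations

We first compare Theorem 3.2 with the estimator of [10], again taking $\alpha=1$ and $\mu=0$. The exact weight is $w_*(x)=-\beta+2\operatorname{Im}\psi(\delta t+ix)$. Its truncation in [10, (3.5)] is

$$w_n(x)=-\beta+\sum_{k=0}^{n-1}\frac{2x}{(k+\delta t)^2+x^2}+2\tan^{-1}\frac{x}{n+\delta t},$$

which has size $4n+2$. The Euler–Maclaurin formula gives, uniformly in $x$,

$$w_*(x)-w_n(x)=\frac{x}{(n+\delta t)^2+x^2}\big(1+O(t^{-1})\big).$$

So $\operatorname{Bias}_t(w_n)\asymp t^{-1}$ if $\beta\ne0$, and $\operatorname{Bias}_t(w_n)\asymp t^{-3/2}$ if $\beta=0$. These are the orders of $B_t(0)$, which a linear weight already attains.

A single well-placed arctangent does much better. Let $\beta=0$ and $m_k:=\psi^{(k+1)}(\delta t)/k!$, and define

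$$w(x):=2\Big(m_0-\frac{m_2^2}{m_4}\Big)x+\frac{2m_2^2}{m_4}\sqrt{\frac{m_2}{m_4}}\,\tan^{-1}\Big(x\sqrt{\frac{m_4}{m_2}}\Big).$$

The coefficients are chosen so that $w_*'-w'$ vanishes to order six at zero. Put $b:=\delta t-\frac12$. By (2.8), both derivatives equal $2b/(b^2+x^2)+O(b^{-3})$ on the complex disc $|x|\le b/2$. The Schwarz lemma then gives $|w_*-w|\le C|x|^7b^{-9}$ on this disc. The event $|X_t|>b/2$ makes an exponentially small contribution, so $\operatorname{Bias}_t(w)=O(t^{-11/2})$. By Theorem 3.2 (ii), no weight of size at most three has a smaller order of bias.

Finally, the table applies Theorem 3.5 to several standard models. Variance functions are given up to an affine change of variable and a constant factor. It shows that every value of $\Lambda$ occurs.

| Process | $V(v)$ | $\Lambda$ | $\lim e_N/N$ |
|---|---|---|---|
| Brownian, gamma, inverse Gaussian | $1,\ v^2,\ v^3$ | $0$ | exact formula |
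| Kendall–Ressel | $v^2(1+v)$ | $1$ | $3$ |
| Meixner | $1+v^2$ | $2$ | $2$ |
| Tempered stable subordinator of index $1-1/j$, integer $j\ge3$ | $v^{j+1}$ | $j-1$ | $(j+1)/(j-1)$ |
| Normal inverse Gaussian | $(1+v^2)^{3/2}$ | $\infty$ | $1$ |
| Variance gamma | $1+v^2+\sqrt{1+v^2}$ | $\infty$ | $1$ |
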